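\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\std}{\operatorname{std}}

\title{Sequential Fair Resource Allocation:\\
A Short Proof of the Gap between SAFFE-D and Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit SAFFE-D, an algorithm of Hassanzadeh et al.\ that divides a fixed
budget among $N$ agents who make random requests over $T$ steps. Their main
theorem bounds its distance from the allocation that maximizes Nash Social
Welfare in hindsight. We derive this theorem from one deterministic inequality:
the error in the amount given to any group of agents is at most the total amount
by which the algorithm revises its demand forecasts. The proof needs no oracle
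algorithm, no division into budget regimes, and only one application of a tail
bound. It gives the stated worst-case constant and half the stated constant for
balanced demands, both in expectation and with high probability. Two examples
show which hypotheses the balanced bound requires.
\end{abstract}

\section{Introduction}\label{sec:intro}

A supplier who must answer requests as they arrive cannot know how much of a
scarce resource to hold back. A natural policy is to forecast the remaining
demand, compute a fair plan, carry out its first step, and repeat. SAFFE-D,
due to Hassanzadeh, Krea\v{c}i\'{c}, Zeng, Xiao and Ganesh \cite{saffe}, is such
a policy for the Nash Social Welfare (NSW) objective. For demands with standard
deviation $\sigma$ and a confidence parameter $\xi$, Theorem~1 of \cite{saffe}
bounds its largest deviation from hindsight by $NT^{3/2}\sigma/\sqrt{\xi}$ in
general, and by $2T^{3/2}\sigma/\sqrt{\xi}$ for balanced demands.

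The argument in \cite{saffe} passes through six lemmas and three auxiliary
theorems. It introduces an oracle version of the algorithm and compares its
allocations at upper and lower confidence limits, in three budget regimes for
each of two demand settings. It then carries the error through the ratio that
determines the current allocation, and proves separately that the oracle is
optimal in hindsight.

\paragraph{Contributions}
We follow a single run of the algorithm and track its \emph{plan}, the total that
it intends each agent to have at time $T$. Carrying out part of a plan leaves the
plan optimal, so it moves only when the forecast is revised. The last plan is the
actual outcome, and the first plan would be the hindsight solution if all
revisions were made at once. One comparison of two water-levels therefore bounds
the gap by the total revision. This is an explicit function of the demands, and
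its mean and variance finish the proof. The only external result we use, beyond
elementary calculus and probability, is the one-sided Chebyshev inequality.

We take ``balanced'' in the formal sense in which it is analyzed in \cite{saffe}
(Sec.~\ref{sec:gap}). That paper also describes the condition informally as
equality of means and variances. Under that reading the claim is false
(Sec.~\ref{sec:examples}), although we show that its constant is always valid for
the average agent.

\section{Problem Formulation}\label{sec:problem}

There is a budget $B\geq0$ of one divisible resource, and agent
$i\in[N]=\{1,\dots,N\}$ has weight $w_i>0$. At step $t=1,\dots,T$ the supplier
sees demands $X_i^t\geq0$ and chooses irrevocable allocations
$A_i^t\in[0,X_i^t]$, which may total at most $B$ over all agents and steps. The
means $m_i^t=\E X_i^t$ and standard deviations $\sigma_i^t=\std(X_i^t)$ are
known. Let $S^t=A^1+\dots+A^t$, with $S^0=0$, and let $H$ be the vector of
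hindsight totals defined in Sec.~\ref{sec:offline}. The gap is measured by
\[
\Delta A_i=|S_i^T-H_i|,\qquad
\Delta\mathbf{A}^{\max}=\E\Big[\max_i\Delta A_i\Big],\qquad
\Delta\mathbf{A}^{\mathrm{mean}}=\frac1N\sum_i\E[\Delta A_i].
\]

\paragraph{Notation}
A symbol without its agent index is a vector in $\mathbb{R}^N$, and vectors are
compared coordinatewise. For $I\subseteq[N]$ we write $v(I)=\sum_{i\in I}v_i$.
We set $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

\section{Offline Setting: Water-Filling}\label{sec:offline}

Given floors and caps $0\leq\ell\leq u$ with $\ell([N])\leq B$, let $W(\ell,u)$
maximize the log-NSW $\sum_iw_i\log p_i$ subject to $\ell\leq p\leq u$ and
$p([N])\leq B$. Coordinates with $\ell_i=u_i$ are fixed and are left out of the
objective. The solution $p=W(\ell,u)$ has the familiar form
\begin{equation}\label{eq:water}
p_i=\min\{u_i,\max\{\ell_i,w_i\mu\}\},
\quad\text{the point of $[\ell_i,u_i]$ nearest to $w_i\mu$},
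\end{equation}
where the \emph{water-level} $\mu\in[0,\infty]$ is any value such that
$p([N])\leq B$, with equality if $\mu<\infty$.

To verify this, note that a water-level exists: take $\mu=\infty$ if
$u([N])\leq B$, and use continuity otherwise. If $\mu>0$, each free $p_i$
uniquely maximizes $w_i\log x-x/\mu$ on $[\ell_i,u_i]$, and summing over $i$
shows that $p$ is the unique optimum. If $\mu=0$, then $\ell$ is the only
feasible point.

The hindsight allocation is $H=W(0,\,X^1+\dots+X^T)$.

\section{Sequential Setting: The SAFFE-D Algorithm}\label{sec:online}

Fix $\xi\in(0,1)$ and $\lambda(t)=\sqrt{(T-t)/\xi}$. At step $t$, SAFFE-D
\cite[Sec.~4.2]{saffe} forms a discounted forecast of the later demands and adds
the current demand to it:
\begin{equation}\label{eq:forecast}
F_i^t=\sum_{\tau>t}\big(m_i^\tau-\lambda(t)\sigma_i^\tau\big)^+,
\qquad Y^t=X^t+F^t .
\end{equation}
It earmarks amounts $0\leq C^t\leq Y^t$ of the remaining budget so as to maximize
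the log-NSW of $S^{t-1}+C^t$, and hands out the share that corresponds to the
current demand. That is,
\begin{equation}\label{eq:plan}
P^t:=S^{t-1}+C^t=W(S^{t-1},\,S^{t-1}+Y^t),
\qquad A_i^t=C_i^tX_i^t/Y_i^t,
\end{equation}
with $0/0=0$. We call $P^t$ the \emph{plan}. Since $F^T=0$, we have $P^T=S^T$.

Both $F^{t-1}$ and $Y^t$ estimate the demand over steps $t,\dots,T$. We define
the \emph{revision} at step $t\geq2$ and the \emph{total revision} by
\begin{equation}\label{eq:revision}
R^t=Y^t-F^{t-1}=X^t+F^t-F^{t-1},\qquad V=\sum_{t=2}^T\|R^t\|_1 .
\end{equation}

\section{On the Gap between SAFFE-D and Hindsight}\label{sec:gap}

In \cite[Appendix~D]{saffe}, each agent's demands are i.i.d.\ over time, with a
standard deviation $\sigma$ common to all agents. The balanced case
\cite[Theorem~3]{saffe} further requires that, at every step, the confidence
limits $X_i^t+\sum_{\tau>t}m_i^\tau\pm\lambda(t)\sigma$ be the same for all
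agents. Taking expectations shows that the means then agree, and hence so do the
demands. The proofs there also weight all agents equally. Accordingly, we call an
instance \emph{balanced} if $w_i$ and $X_i^t$ do not depend on $i$.

Parts (a) and (b) below contain Theorem~1 of \cite{saffe}. That theorem attaches
a probability to $\Delta\mathbf{A}^{\max}$, which is defined as an expectation,
so we prove both possible readings.

\begin{theorem}[Gap to hindsight]\label{thm:main}
Suppose that $\sigma_i^t\leq\sigma$ for all $i,t$, and let
$\Gamma=T^{3/2}\sigma/\sqrt{\xi}$. For any joint distribution of the demands,
SAFFE-D satisfies
\[
\textup{(a)}\ \ \Delta\mathbf{A}^{\max}\leq N\Gamma,\qquad
\textup{(b)}\ \ \Delta\mathbf{A}^{\max}\leq\Gamma\ \text{ in the balanced case},
\qquad
\textup{(c)}\ \ \Delta\mathbf{A}^{\mathrm{mean}}\leq2\Gamma .
\]
If each agent's demands are independent over time, then with probability at least
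$1-\xi$ the same bounds hold simultaneously for the realized gaps
$\max_i\Delta A_i$ and $\frac1N\sum_i\Delta A_i$. Different agents may be
arbitrarily dependent.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:path} in Appendix~\ref{app:path} shows that, for every realization
of the demands,
\begin{equation}\label{eq:key}
|S^T(I)-H(I)|\leq V\qquad\text{for all }I\subseteq[N].
\end{equation}
Taking $I=\{i\}$ gives $\max_i\Delta A_i\leq V$. In the balanced case
\eqref{eq:water}--\eqref{eq:plan} treat all agents identically, so $I=[N]$ gives
$\max_i\Delta A_i\leq V/N$. Taking $I=\{i:S_i^T>H_i\}$ and its complement gives
$\sum_i\Delta A_i\leq2V$. Finally, Lemma~\ref{lem:moments} in
Appendix~\ref{app:moments} shows that $\E V\leq N\Gamma$ and, under independence
over time, that $V\leq N\Gamma$ with probability at least $1-\xi$.
\end{proof}

\section{Examples for the Balanced Case}\label{sec:examples}

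This section is not used in the proof. It shows that a bound on the largest gap
that is independent of $N$ can fail, in expectation and in probability, if either
half of the balance condition is dropped. Both examples have $T=2$, $\sigma=1$,
and demands that are i.i.d.\ over time.

\paragraph{Equal Distributions Are Not Enough}
Take unit weights, $B=3N/2$, and independent exponential demands of mean $1$.
Since $\lambda(1)>1$, the forecast $F^1$ is zero. Choose a constant $K$ with
$\E\min\{X_i^1+X_i^2,K\}>3/2$. With probability tending to $1$ as $N\to\infty$,
\[
\sum_iX_i^1\leq B,\qquad \sum_i\min\{X_i^1+X_i^2,K\}>B,\qquad
\max_iX_i^1\geq\tfrac12\log N .
\]
The first two statements follow from the law of large numbers, and the third
fails with probability $(1-N^{-1/2})^N$. The first implies $A^1=X^1$, and the
second implies $H_i\leq K$ for all $i$. Hence
$\max_i\Delta A_i\geq\frac12\log N-K$.

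\paragraph{Equal Weights Are Needed}
Let $\xi\leq1/9$, $N\geq4$ and $B=2N(N-1)$. Agent $1$ has weight $1/N$ and the
others have weight $1$. At each step all agents make the same demand, uniform on
$\{N-1,N+1\}$. Then $Y_i^1\leq(N+1)+(N-3)=B/N$, so the first demands are met in
full and $S_1^2\geq N-1$. With probability $3/4$ each agent's total demand is at
least $2N$. In that event a water-level of $2N$ would exceed the budget in
hindsight, so $H_1\leq2$ and $\Delta A_1\geq N-3$.

\section{Related Work}\label{sec:related}

The model, the algorithm and the claimed bounds on $\Delta\mathbf{A}^{\max}$ are
from \cite{saffe}, which contains the only earlier argument for these bounds that
we know of. It builds on the re-solving algorithm and hindsight metric of
\cite{sinclair20} and on the guardrails of \cite{sinclair21}. That argument uses
Chebyshev's inequality for one agent and one step at a time, and compares two
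algorithms at a common remaining budget. It does not address the combination of
these events or the divergence of the two histories. Neither issue arises here,
since we have one run and one random variable.

The fact that a plan survives its partial execution is an instance of Bellman's
principle of optimality. It appears for exact forecasts in the proof of
\cite[Lemma~6]{saffe}, and it resembles the composition properties of rules for
claims problems \cite{thomson}. Lemma~\ref{lem:water} is an elementary estimate
of the kind developed for convex network flows in \cite{granot}. Converting
perturbation bounds into guarantees for re-solving is an established method in
model predictive control \cite{lin}, and \cite{chen} analyzes shrinking-horizon
valley-filling under updated predictions. Our contribution is the inequality
\eqref{eq:key} and the resulting proof. No result from these papers is assumed.

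\section{Conclusions}\label{sec:conclusions}

The distance from SAFFE-D to hindsight is at most the total revision of its
forecasts, and the worst-case and balanced bounds are this statement for one
agent and for all agents, respectively. The proof of \eqref{eq:key} uses nothing
about the forecasts except $F^t\geq0$ and $F^T=0$. It therefore applies unchanged
to other discount schedules and to forecasts learned from data.

\appendix

\section{Detailed Proof of the Deterministic Bound}\label{app:path}

Fix $I\subseteq[N]$ and put
\[
\phi(v)=\sum_{i\in I}v_i^++\sum_{i\notin I}v_i^- .
\]
This function is subadditive, and $\phi(v)+\phi(-v)=\|v\|_1$. The first lemma
says that a group can gain only what its own caps gain or the other caps lose.

\begin{lemma}[Changing the caps]\label{lem:water}
If $p=W(\ell,u)$ and $q=W(\ell,u+v)$, then
$-\phi(-v)\leq q(I)-p(I)\leq\phi(v)$.
\end{lemma}

\begin{proof}
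Let $\mu$ and $\nu$ be water-levels for $p$ and $q$. The expression in
\eqref{eq:water} is nondecreasing in the level, and nondecreasing and
$1$-Lipschitz in the cap. If $\nu\leq\mu$, then $q_i-p_i\leq v_i^+$ for every
$i$, and we sum over $I$. If $\nu>\mu$, then $p_i-q_i\leq v_i^-$ for every $i$.
In this case $\mu$ is finite, so $p([N])=B\geq q([N])$ and
\[
q(I)-p(I)\leq\sum_{i\notin I}(p_i-q_i)\leq\phi(v).
\]
Exchanging $p$ and $q$ gives the lower bound.
\end{proof}

\begin{lemma}[Gap versus total revision]\label{lem:path}
For every realization of the demands, $|S^T(I)-H(I)|\leq V$.
\end{lemma}

\begin{proof}
By \eqref{eq:plan}, $0\leq A^t\leq X^t$ and
$P_i^t-S_i^t=C_i^tF_i^t/Y_i^t\in[0,F_i^t]$. Therefore
\[
S^{t-1}\leq S^t\leq P^t\leq S^t+F^t\leq S^{t-1}+Y^t .
\]
A nearest point of an interval is still nearest in any subinterval that contains
it. Hence \eqref{eq:water}, with the same water-level, gives
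$P^t=W(S^t,S^t+F^t)$. For $t<T$ the next plan is
$P^{t+1}=W(S^t,S^t+F^t+R^{t+1})$. Applying Lemma~\ref{lem:water} to consecutive
plans and summing, we get
\begin{equation}\label{eq:online}
-\sum_{t=2}^T\phi(-R^t)\leq S^T(I)-P^1(I)\leq\sum_{t=2}^T\phi(R^t).
\end{equation}
The revisions telescope to $Y^1+\sum_{t=2}^TR^t=X^1+\dots+X^T$. Thus
$P^1=W(0,Y^1)$ and $H=W(0,Y^1+\sum_{t=2}^TR^t)$, and Lemma~\ref{lem:water} with
subadditivity gives
\begin{equation}\label{eq:hind}
-\sum_{t=2}^T\phi(-R^t)\leq H(I)-P^1(I)\leq\sum_{t=2}^T\phi(R^t).
\end{equation}
By \eqref{eq:online} and \eqref{eq:hind}, $S^T(I)$ and $H(I)$ lie in a common
interval of length $\sum_{t=2}^T\big(\phi(R^t)+\phi(-R^t)\big)=V$.
\end{proof}

\section{Detailed Proof of the Bound on the Total Revision}\label{app:moments}

We use the one-sided Chebyshev (Cantelli) inequality: if $\std(Z)\leq s$, then
$Z\leq\E Z+s\sqrt{(1-\xi)/\xi}$ with probability at least $1-\xi$.

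\begin{lemma}[Size of the total revision]\label{lem:moments}
If $\sigma_i^t\leq\sigma$ for all $i,t$, then $\E V\leq N\Gamma$. If also each
agent's demands are independent over time, then $V\leq N\Gamma$ with probability
at least $1-\xi$.
\end{lemma}

\begin{proof}
Write $c=\sigma/\sqrt{\xi}$ and $n=T-1$, and for $t\geq2$ let
$k=T-t+1\in\{1,\dots,n\}$. By \eqref{eq:forecast} and \eqref{eq:revision},
\[
\E R_i^t=\min\{m_i^t,\lambda(t-1)\sigma_i^t\}
+\sum_{\tau>t}\Big[\big(m_i^\tau-\lambda(t)\sigma_i^\tau\big)^+
-\big(m_i^\tau-\lambda(t-1)\sigma_i^\tau\big)^+\Big].
\]
The first term lies in $[0,c\sqrt k]$, and each of the other $k-1$ lies in
$[0,c(\sqrt k-\sqrt{k-1})]$. Hence
\begin{equation}\label{eq:bias}
|\E R_i^t|\leq ca_k,\qquad\text{where }a_k=k^{3/2}-(k-1)^{3/2}\geq\sqrt k .
\end{equation}
As $R_i^t$ is $X_i^t$ plus a constant, its variance is at most
$\sigma^2=c^2\xi$, so
$\E|R_i^t|\leq c\sqrt{a_k^2+\xi}\leq c\big(a_k+\xi/(2\sqrt k)\big)$. Summing over
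$i$ and $k$, with $\sum_{k\leq n}1/(2\sqrt k)\leq\sqrt n$, gives
\[
\E V\leq Nc\big(n^{3/2}+\xi\sqrt n\big).
\]
Under independence over time, $\sum_t|R_i^t|$ has standard deviation at most
$\sigma\sqrt n$ for each $i$, so $\std(V)\leq N\sigma\sqrt n$. By Cantelli's
inequality, with probability at least $1-\xi$,
\[
V\leq Nc\Big(n^{3/2}+\big(\xi+\sqrt{1-\xi}\,\big)\sqrt n\Big).
\]
Now $\xi+\sqrt{1-\xi}\leq1+\xi/2\leq\frac32$, and
$n^{3/2}+\frac32\sqrt n\leq(n+1)^{3/2}$ by convexity. Both bounds are therefore
at most $NcT^{3/2}=N\Gamma$.
\end{proof}

\begin{remark}
The lower confidence limit in \cite[Appendix~D]{saffe} subtracts the discount
once from $M_i^t=\sum_{\tau>t}m_i^\tau$, whereas the algorithm subtracts it from
every term. Theorem~\ref{thm:main} also holds for the corresponding forecast
$F_i^t=(M_i^t-\lambda(t)\sigma)^+$. Indeed, in that case
$\E R_i^t=\min\{M_i^{t-1},c\sqrt k\}-\min\{M_i^t,c\sqrt{k-1}\}$, which again
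satisfies \eqref{eq:bias}.
\end{remark}

\begin{remark}
Without independence we still have $\std(V)\leq N\sigma n$. The high-probability
bounds then hold with $(1+T^{-1/2})\Gamma$ in place of $\Gamma$.
\end{remark}

\end{document}
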